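\documentclass[10pt,reqno]{amsart}
\usepackage{amsmath,amssymb}
\usepackage{enumerate}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}

\begin{document}
\title[Connected Skeleta with the Fewest MECs]{Connected Skeleta with the Fewest Markov Equivalence Classes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Two directed acyclic graphs define the same statistical model exactly when they share a skeleton and a set of immoralities.
The number of Markov equivalence classes (MECs) on a skeleton therefore counts the models that remain possible once the adjacencies are known.
Radhakrishnan, Solus and Uhler proved that among trees on $p$ nodes this number is minimized by the path, where it is a Fibonacci number.
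In this paper, we solve the same problem for connected graphs.
A connected graph that is not complete has at least $2^{\lceil p/2\rceil-1}+2^{\lfloor p/2\rfloor-1}-1$ MECs, and for $p\geq6$ the only graph attaining this value consists of two nearly equal cliques joined by an edge.
We also give a lower bound in terms of the independence number $\alpha$, which is asymptotically sharp for $\alpha\leq p/\log_2p$, and we find the unique minimizer for each fixed $\alpha$ and all large $p$.
These results determine how far the Fibonacci bound extends.
It holds for every connected graph with $\alpha\geq4$, while for $\alpha=3$ it has a connected counterexample precisely when $p=27$ or $p\geq30$.
\end{abstract}

\maketitle

\section{Introduction}
\label{sec: introduction}

A directed acyclic graph (DAG) describes a statistical model by prescribing conditional independence relations among random variables indexed by its nodes.
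DAGs that prescribe the same relations are \emph{Markov equivalent}, and they form a \emph{Markov equivalence class} (MEC).
The \emph{skeleton} of a DAG is its underlying undirected graph.
An \emph{immorality} is a pair of arrows $i\to j\leftarrow k$ with $i$ and $k$ nonadjacent; we call $j$ its \emph{head} and $i,k$ its \emph{tails}.
By a theorem of Verma and Pearl \cite{VP90}, two DAGs are Markov equivalent if and only if their skeleta and their immoralities agree.
This characterization is the only fact about DAG models that we use.

Enumerative work on MECs has followed three lines.
The first counts all classes on $p$ nodes, as in the computations of Gillispie and Perlman \cite{GP01} and the asymptotic results of Schmid and Sly \cite{SS22}.
The second concerns the size of a single class, which can be computed in polynomial time \cite{WBL22} and has been bounded from below in random graph models \cite{JES25}.
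The third fixes a skeleton $G$ and studies the number $M(G)$ of MECs on it.
The largest values of $M(G)$ for $p\leq10$ are tabulated in \cite{GP01}, generating functions refining $M(G)$ are introduced in \cite{RSU17}, and Sharma \cite{S24} computes $M(G)$ efficiently when the treewidth and the degrees are bounded.
The closest result to ours is due to Radhakrishnan, Solus and Uhler \cite[Theorem~3.1]{RSU18}, who proved that every tree $G$ on $p$ nodes satisfies
\begin{equation}
\label{eqn: fibonacci bound}
M(G)\geq F_{p-1},
\end{equation}
with equality for the path $I_p$.
Here $F_0=F_1=1$ and $F_m=F_{m-1}+F_{m-2}$.
Their data on small graphs also indicate that triangles tend to reduce the number of classes, and in the extreme case of a complete graph there is only one class.
This raises two questions.
For which connected graphs does \eqref{eqn: fibonacci bound} remain true, and what replaces it for the others?
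We know of no published sharp lower bound on $M(G)$ that covers all connected non-complete graphs.

Throughout, $G$ is a finite simple graph on $p$ nodes.
We write $\alpha(G)$ for its \emph{independence number}, the largest size of a set of pairwise nonadjacent nodes, and we set $\tau(G):=p-\alpha(G)$.
Thus $\tau(G)$ is the smallest size of a vertex cover, and deleting a node lowers it by at most one.

In this paper, we answer both questions in terms of $p$ and $\alpha(G)$.
We show that every connected non-complete graph satisfies
$$
M(G)\geq 2^{\lceil p/2\rceil-1}+2^{\lfloor p/2\rfloor-1}-1,
$$
and that this is sharp for every $p\geq3$ (Theorem~\ref{thm: barbell}).
So the smallest growth rate is $\sqrt2$ rather than the golden ratio.
If $G$ is connected with independence number $\alpha$, and $p-\alpha=t_1+\cdots+t_\alpha$ with integers $t_i$ as equal as possible, we prove that
$$
M(G)\geq 2^{p-\alpha}-\prod_{i=1}^{\alpha}\left(2^{t_i}-1\right)
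$$
(Theorem~\ref{thm: general bound}).
This bound is asymptotically sharp for $\alpha\leq p/\log_2p$.
For fixed $\alpha$ its growth rate is $2^{1-1/\alpha}$, and the golden ratio lies between $2^{2/3}$ and $2^{3/4}$.
Accordingly, \eqref{eqn: fibonacci bound} holds for all connected graphs with $\alpha\geq4$, and we list all pairs $(p,\alpha)$ for which it can fail (Theorem~\ref{thm: fibonacci}).

The paper is organized as follows.
In Section~\ref{sec: examples} we count the MECs on \emph{stars of cliques}, which supply all of our counterexamples.
In Section~\ref{sec: deleting} we study how $M(G)$ changes when nodes are deleted.
Section~\ref{sec: bounds} proves the two lower bounds above, and Section~\ref{sec: beyond trees} determines the range of the Fibonacci bound.
In Section~\ref{sec: extremal} we show that for fixed $\alpha$ and large $p$ a star of cliques is the only minimizer.

\section{First Examples: Stars of Cliques}
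\label{sec: examples}

We begin with the graphs that will turn out to be extremal.
Given integers $t_1,\ldots,t_\alpha\geq0$, take disjoint cliques $Q_1,\ldots,Q_\alpha$ with $|Q_i|=t_i+1$, choose a node $c_i$ in each $Q_i$, and join $c_1$ to each of $c_2,\ldots,c_\alpha$.
We call the result the \emph{star of cliques} $R(t_1,\ldots,t_\alpha)$.
Its independence number is $\alpha$ whenever $t_2,\ldots,t_\alpha\geq1$.

A vector $(t_1,\ldots,t_\alpha)$ of nonnegative integers is \emph{balanced} if its entries differ by at most one.
We write $R_{p,\alpha}$ for the star of cliques on $p$ nodes given by the balanced vector with $t_1\leq\cdots\leq t_\alpha$.
In particular, $R_{p,1}$ is complete, and $R_{p,2}$ consists of two nearly equal cliques joined by an edge.
Note that $R_{3,2}=I_3$ and $R_{4,2}=I_4$.

\begin{theorem}
\label{thm: stars of cliques}
Let $y_i:=2^{t_i}$. Then
$$
M(R(t_1,\ldots,t_\alpha))=y_1\prod_{j=2}^{\alpha}(y_j+1)-\Big(y_1-1+\sum_{j=2}^{\alpha}\frac1{y_j}\Big)\prod_{j=2}^{\alpha}y_j.
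$$
In particular, this number is at most $\prod_{i=1}^\alpha(y_i+1)-\prod_{i=1}^\alpha y_i$.
\end{theorem}

\begin{proof}
Only the nodes $c_i$ can be heads of immoralities.
To each DAG we assign a record $(A_1,\ldots,A_\alpha)$.
The entry $A_1$ is the set of parents of $c_1$ in $Q_1$.
For $j\geq2$, the entry $A_j$ is the set of parents of $c_j$ in $Q_j$ if $c_1\to c_j$, and it is the symbol $*$ if $c_j\to c_1$.
All $y_1\prod_{j\geq2}(y_j+1)$ records occur, and the record determines the immoralities.

If there is an immorality at $c_1$, then every parent of $c_1$ is the tail of one, and so the immoralities determine the record.
There is no immorality at $c_1$ exactly when the record has no $*$, or has a single $*$ and $A_1=\emptyset$.
This accounts for $(y_1+\sum_{j\geq2}1/y_j)\prod_{j\geq2}y_j$ records.
Two of these give the same MEC if and only if their entries $A_2,\ldots,A_\alpha$ agree after $*$ is replaced by $\emptyset$, so they give $\prod_{j\geq2}y_j$ classes.
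This proves the formula.
For the upper bound, drop the sum over $j$ and use $\prod_{j\geq2}y_j\leq\prod_{j\geq2}(y_j+1)$.
\end{proof}

For two cliques the formula reads $M(R(t_1,t_2))=2^{t_1}+2^{t_2}-1$.
For a given number of nodes this is smallest exactly when $(t_1,t_2)$ is balanced, and we set
$$
b_p:=M(R_{p,2})=2^{\lceil p/2\rceil-1}+2^{\lfloor p/2\rfloor-1}-1.
$$
The values $b_3,b_4,\ldots$ are $2,3,5,7,11,15,\ldots$, and for $p\geq3$ we have
\begin{equation}
\label{eqn: b recursion}
b_{p+2}=2b_p+1\qquad\mbox{and}\qquad b_{p+1}<2b_p.
\end{equation}
We will often use that $F_{m+1}\leq2F_m$ for $m\geq1$, with strict inequality for $m\geq2$.

\begin{corollary}
\label{cor: counterexamples}
We have $M(R_{p,2})<F_{p-1}$ for $p\geq6$, and $M(R_{p,3})<F_{p-1}$ for $p=27$ and for $p\geq30$.
\end{corollary}

\begin{proof}
The first claim follows from $b_6=7<8$ and $b_7=11<13$, by \eqref{eqn: b recursion} and the identity $F_{p+1}=2F_{p-1}+F_{p-2}$.
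For three cliques, Theorem~\ref{thm: stars of cliques} gives
$$
M(R_{p,3})=e+y_1-y_2-y_3<e,\qquad\mbox{where } e:=y_1y_2+y_1y_3+y_2y_3.
$$
Hence $M(R_{27,3})=196352<196418=F_{26}$.
For $p=30,31,32$ the values of $e$ are $786432$, $1310720$, $2097152$, and those of $F_{p-1}$ are $832040$, $1346269$, $2178309$.
Increasing $p$ by three multiplies $e$ by four, while $F_{m+3}=3F_m+2F_{m-1}\geq4F_m$.
\end{proof}

\begin{remark}
As observed in \cite{RSU18}, the trees that are extremal for MECs are also extremal, in the same direction, for independent sets \cite{PT82}.
This parallel reverses in our setting.
Bruy\`ere and M\'elot \cite{BM09} showed that a star of nearly equal cliques has the \emph{most} independent sets among connected graphs with given $p$ and $\alpha$.
By Theorem~\ref{thm: extremal}, a graph of the same shape has the \emph{fewest} MECs when $\alpha$ is fixed and $p$ is large.
\end{remark}

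\section{Deleting Nodes from a Skeleton}
\label{sec: deleting}

The proof of \eqref{eqn: fibonacci bound} in \cite{RSU18} adds one leaf at a time, and sorts the classes by whether the new edge lies in an immorality.
In this section we extend that idea from leaves to cliques.
We then show that, together with one further operation, it applies to every connected non-complete graph.

\subsection{Two reductions}
The immoralities of an induced subDAG are those of the whole DAG that lie inside it.
So for any set $U$ of nodes, every MEC on $G$ restricts to an MEC on $G-U$.
Every MEC on $G-U$ arises in this way, since we may insert the nodes of $U$ anywhere into a topological order.
In particular, $M(G)\geq M(G-U)$.
Recall that a node is \emph{simplicial} if its neighbors are pairwise adjacent.

\begin{lemma}
\label{lem: doubling}
If $v$ is not simplicial in $G$, then $M(G)\geq2M(G-v)$.
\end{lemma}

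\begin{proof}
Extend a DAG on $G-v$ once with $v$ as a source and once with $v$ as a sink.
Only the second extension has an immorality with head $v$.
So each MEC on $G-v$ is the restriction of at least two MECs on $G$.
\end{proof}

We call a nonempty set $W$ of nodes a \emph{pendant set at} a node $c\notin W$ if every node of $W$ has closed neighborhood $W\cup\{c\}$.
A pendant set of size one is a leaf, and distinct pendant sets at $c$ are distinct components of $G-c$.
Whenever a pendant set $W$ at $c$ has been chosen, we use the notation
$$
t:=|W|,\qquad Q:=W\cup\{c\},\qquad n:=p-t-1,
$$
so that $G-Q$ has $n$ nodes, and we let $d$ be the number of neighbors of $c$ outside $Q$.
For $0\leq j\leq t$, we let $H_j$ be the graph obtained from $G$ by deleting all but $j$ nodes of $W$.
Thus $H_0=G-W$, the graph $H_1$ has a leaf at $c$, and $H_t=G$.
An independent set meets $Q$ at most once, and any node of $W$ can be added to any independent set of $G-Q$.
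Hence
\begin{equation}
\label{eqn: alpha drop}
\alpha(G-Q)=\alpha(G)-1\qquad\mbox{and}\qquad\tau(G-Q)=\tau(G)-t.
\end{equation}

\begin{lemma}
\label{lem: pendant}
Let $W$ be a pendant set at $c$, and suppose that $d\geq1$. Then
\begin{align}
M(G)&\geq M(H_0)+(2^t-1)\,d\,M(G-Q)\geq 2^tM(G-Q),\label{eqn: pendant zero}\\
M(G)&\geq M(H_1)+(2^t-2)\,d\,M(G-Q).\label{eqn: pendant one}
\end{align}
If there is a second pendant set at $c$, then $M(H_j)\geq2M(H_{j-1})$ for $1\leq j\leq t$.
\end{lemma}

\begin{proof}
Let $g$ be the number of pairs $(\mathcal C,A)$ in which $\mathcal C$ is an MEC on $H_0$ and $A\neq\emptyset$ is the parent set of $c$ in some member of $\mathcal C$.
A DAG on $H_j$ consists of a DAG on $H_0$ and an arbitrary linear order on $c$ and the $j$ remaining nodes of $W$.
Let $A$ and $B$ be the sets of parents of $c$ in $H_0$ and in $W$, respectively.
The immoralities not contained in $H_0$ are exactly $a\to c\leftarrow b$ for $(a,b)\in A\times B$.
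The set $A\times B$ is either empty or determines both $A$ and $B$, and $B$ can be chosen freely.
Therefore
\begin{equation}
\label{eqn: exact pendant}
M(H_j)=M(H_0)+(2^j-1)g.
\end{equation}

For each MEC on $G-Q$, fix a member and a topological order, and insert $c$ directly after one of its $d$ neighbors.
The $d$ choices give different nonempty parent sets, so $g\geq d\,M(G-Q)$.
Now \eqref{eqn: pendant zero} and \eqref{eqn: pendant one} follow from \eqref{eqn: exact pendant} and $M(H_0)\geq M(G-Q)$.

Finally, let $W'$ be a second pendant set at $c$.
If $c$ has no parents in a DAG on $H_0$, we can reorder the clique $W'\cup\{c\}$ so that $c$ comes last, and this does not change the immoralities.
So every MEC on $H_0$ has a member in which $c$ has a parent, and $g\geq M(H_0)$.
By \eqref{eqn: exact pendant}, $M(H_j)-2M(H_{j-1})=g-M(H_0)\geq0$.
\end{proof}

Adjacent simplicial nodes have the same closed neighborhood.
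Consequently, if $G$ is connected and a component of $G-c$ consists of simplicial nodes of $G$, then that component is a pendant set at $c$.
The next lemma uses this to find a reduction whose effect on the independence number is known.

\begin{lemma}
\label{lem: trichotomy}
Every connected non-complete graph $G$ has at least one of the following:
\begin{enumerate}[(a)]
\item a non-simplicial node $v$ such that $G-v$ is connected and $\alpha(G-v)=\alpha(G)$;
\item two pendant sets at the same node;
\item a pendant set for which $G-Q$ is nonempty and connected.
\end{enumerate}
\end{lemma}

\begin{proof}
Choose a maximum independent set $J$ with as many simplicial nodes as possible.
If $x\in J$ has a simplicial neighbor $w$, then replacing $x$ by $w$ gives another maximum independent set, so $x$ is itself simplicial.
Assume that (a) fails.
Then every node outside $J$ is simplicial or is a cut node.
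It follows that if a set of at least two nodes induces a connected subgraph and contains no cut node of $G$, then all of its nodes are simplicial.
Indeed, this holds for its nodes outside $J$, and each of its nodes in $J$ is adjacent to one of those.

A connected graph in which every node is simplicial is complete, so $G$ has a cut node $c_0$.
Let $c$ be a cut node as far from $c_0$ as possible.
A component of $G-c$ that avoids $c_0$ contains no cut node of $G$.
It is therefore a single leaf or a larger set of simplicial nodes, and in both cases it is a pendant set at $c$.
If there are two such components, then (b) holds.
Otherwise $G-c$ has exactly two components, and (c) holds.
\end{proof}

\subsection{Leaves and unavoidable nodes}
We now give three conditions that force a connected graph to have many MECs.
We need the inequality
\begin{equation}
\label{eqn: fibonacci step}
F_n+(2^t-1)F_{n-1}\geq F_{n+t}\qquad(n\geq2,\ t\geq1),
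\end{equation}
in which equality holds only if $t=1$ or $n=t=2$.
To see this, write $F_{n+t}=F_n+\sum_{j=0}^{t-1}F_{n-1+j}$ and use $F_{n-1+j}\leq2^jF_{n-1}$, which is strict unless $j=0$ or $(n,j)=(2,1)$.

\begin{lemma}
\label{lem: leaf}
Let $G$ be a connected graph with a leaf $r$. Then
$$
M(G)\geq2^{\tau(G-r)}\qquad\mbox{and}\qquad M(G)\geq F_{p-1}.
$$
The second inequality is strict unless $G$ is a path or $R_{5,2}$.
\end{lemma}

\begin{proof}
We use induction on $p$.
The claims are clear for $I_2$ and $I_3$, so let $p\geq4$.
Suppose that some node $v$ satisfies $M(G)\geq2M(G-v)$, and that $G-v$ is connected and still has the leaf $r$.
Then both inequalities follow by induction, and the second is strict because $2F_{p-2}>F_{p-1}$.
So assume that there is no such node.
By Lemma~\ref{lem: doubling}, every node is then simplicial or a cut node.

Let $c$ be a cut node as far from $r$ as possible.
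Every component of $G-c$ that avoids $r$ consists of simplicial nodes, and so is a pendant set at $c$.
Let $W$ be one of them.
There is no second pendant set at $c$, since otherwise Lemma~\ref{lem: pendant} would allow us to take $v\in W$.
Hence $G-Q$ is the component of $G-c$ containing $r$, and it is not $\{r\}$.
Thus $n\geq2$, and both $H_0$ and $G-Q$ are connected with leaf $r$.
By \eqref{eqn: pendant zero}, induction, and \eqref{eqn: alpha drop} applied to $G-r$,
$$
M(G)\geq2^{t}\,2^{\tau(G-Q-r)}=2^{\tau(G-r)}.
$$
Similarly, \eqref{eqn: pendant zero} and \eqref{eqn: fibonacci step} give
$$
M(G)\geq F_n+(2^t-1)\,d\,F_{n-1}\geq F_{n+t}=F_{p-1}.
$$
If equality holds, then $d=1$ and $M(H_0)=F_n$.
Since $H_0$ then has the two leaves $r$ and $c$, while $R_{5,2}$ has only one leaf, $H_0$ is a path from $r$ to $c$.
Moreover, $t=1$ or $n=t=2$, so $G$ is a path or $R_{5,2}$.
\end{proof}

\begin{corollary}
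\label{cor: two pendant sets}
Let $G$ be a connected graph with two pendant sets at the same node.
Then $M(G)\geq2^{\tau(G)}$.
If $G$ has no leaf, then also $M(G)>F_{p-1}$.
\end{corollary}

\begin{proof}
Let $W$ and $W'$ be distinct pendant sets at $c$.
By Lemma~\ref{lem: pendant}, $M(G)\geq2^{t-1}M(H_1)$.
Some maximum independent set of $H_0$ avoids $c$, because $c$ can be exchanged for a node of $W'$, and this set can be enlarged by a node of $W$.
So $\alpha(H_0)\leq\alpha(G)-1$, that is, $\tau(H_0)\geq\tau(G)-t+1$.
Lemma~\ref{lem: leaf} applied to $H_1$ now gives the first claim.
If $G$ has no leaf, then $t\geq2$ and $p-t\geq3$, and the same lemma gives $M(G)\geq2^{t-1}F_{p-t}>F_{p-1}$.
\end{proof}

\begin{lemma}
\label{lem: unavoidable}
Let $G$ be a connected graph with a node $u$ that lies in every maximum independent set.
Then $M(G)\geq2^{\tau(G)}$.
\end{lemma}

\begin{proof}
We use induction on $p$.
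If $G$ is complete, then $p=1$ and the claim holds.
The hypothesis gives $\tau(G-u)=\tau(G)$, so Lemma~\ref{lem: leaf} settles the case in which $u$ is a leaf.
Otherwise we go through the cases of Lemma~\ref{lem: trichotomy}.

In case (a), each maximum independent set of $G-v$ is maximum in $G$ and hence contains $u$.
Since $\tau(G-v)=\tau(G)-1$, the claim follows from Lemma~\ref{lem: doubling} and induction.
Case (b) is Corollary~\ref{cor: two pendant sets}.
In case (c), each maximum independent set of $G-Q$, together with any node of $W$, is maximum in $G$.
So $u\in Q$ would force $W=\{u\}$, making $u$ a leaf.
Hence $u$ lies in every maximum independent set of $G-Q$, and the claim follows from \eqref{eqn: alpha drop}, \eqref{eqn: pendant zero} and induction.
\end{proof}

\section{Bounding the Number of MECs on Connected Graphs}
\label{sec: bounds}

We now prove the two lower bounds stated in the introduction.
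Both proofs are inductions through the three cases of Lemma~\ref{lem: trichotomy}.

\subsection{Non-complete graphs}
Our first bound shows that a connected graph has either one MEC or at least $b_p$ of them.

\begin{theorem}
\label{thm: barbell}
Let $G$ be a connected non-complete graph on $p$ nodes. Then
$$
M(G)\geq2^{\lceil p/2\rceil-1}+2^{\lfloor p/2\rfloor-1}-1,
$$
with equality if and only if $G$ is $R_{p,2}$ or $I_5$.
\end{theorem}

\begin{proof}
Both graphs attain the bound $b_p$.
We have $F_{p-1}=b_p$ for $3\leq p\leq5$, and $F_{p-1}>b_p$ for $p\geq6$ by Corollary~\ref{cor: counterexamples}.
So if $G$ has a leaf, the theorem follows from Lemma~\ref{lem: leaf}.
Assume that $G$ has no leaf, and use induction on $p$.

In case (a) of Lemma~\ref{lem: trichotomy}, the graph $G-v$ is not complete, so $M(G)\geq2b_{p-1}>b_p$.
In case (b), Corollary~\ref{cor: two pendant sets} gives $M(G)>F_{p-1}\geq b_p$.
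In case (c) we have $t\geq2$.
If $G-Q$ is not complete, then $n\geq3$, and \eqref{eqn: b recursion} gives $b_{n+3}=2b_{n+1}+1<4b_n$.
By \eqref{eqn: pendant zero},
$$
M(G)\geq2^tb_n>2^{t-2}b_{n+3}\geq b_{n+t+1}=b_p.
$$
If $G-Q$ is complete and $d\geq2$, then $M(H_1)\geq2^{n-1}$ by Lemma~\ref{lem: leaf}, and \eqref{eqn: pendant one} gives
$$
M(G)\geq2^{n-1}+2(2^t-2)>2^{n-1}+2^t-1\geq b_p.
$$
If $G-Q$ is complete and $d=1$, then $G=R(n-1,t)$.
This graph has at least $b_p$ MECs, with equality only if $(n-1,t)$ is balanced.
\end{proof}

\subsection{Graphs with a given independence number}
For integers $\alpha\geq1$ and $q\geq0$, define
$$
N(\alpha,q):=2^q-\max\prod_{i=1}^\alpha\left(2^{t_i}-1\right),
$$
where the maximum is over all nonnegative integers $t_1,\ldots,t_\alpha$ with sum $q$.
If $t_i\geq t_j+2$, then moving a unit from $t_i$ to $t_j$ increases $(2^{t_i}-1)(2^{t_j}-1)$.
So the maximum is attained by the balanced vector.
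We have $N(1,q)=1$ and $1\leq N(\alpha,q)\leq2^q$.
Moreover,
\begin{align}
N(\alpha,q)&\leq2N(\alpha,q-1)&&(q\geq1),\label{eqn: N doubling}\\
N(\alpha,q)&\leq2^{q-t}+(2^t-1)N(\alpha-1,q-t)&&(\alpha\geq2,\ 0\leq t\leq q).\label{eqn: N recursion}
\end{align}
For \eqref{eqn: N doubling}, add one to an entry of an optimal vector for $(\alpha,q-1)$.
For \eqref{eqn: N recursion}, append $t$ to an optimal vector for $(\alpha-1,q-t)$.

\begin{theorem}
\label{thm: general bound}
Let $G$ be a connected graph on $p$ nodes with independence number $\alpha$, and let $(t_1,\ldots,t_\alpha)$ be balanced with sum $p-\alpha$. Then
$$
M(G)\geq N(\alpha,p-\alpha)=2^{p-\alpha}-\prod_{i=1}^\alpha\left(2^{t_i}-1\right).
$$
\end{theorem}

\begin{proof}
Let $q:=\tau(G)$, and use induction on $p$.
For a complete graph both sides equal one, so we may apply Lemma~\ref{lem: trichotomy}.
In case (a), Lemma~\ref{lem: doubling} and \eqref{eqn: N doubling} give $M(G)\geq2N(\alpha,q-1)\geq N(\alpha,q)$.
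In case (b), $M(G)\geq2^q$ by Corollary~\ref{cor: two pendant sets}.

In case (c), let $\mu:=N(\alpha-1,q-t)$.
Then $\mu\leq2^{q-t}$, and $\mu\leq M(G-Q)$ by \eqref{eqn: alpha drop} and induction.
By \eqref{eqn: N recursion}, it is enough to show that
$$
M(G)\geq2^{q-t}+(2^t-1)\mu.
$$
Note that $H_0-c=G-Q$.
If $c$ lies in every maximum independent set of $H_0$, then $\tau(H_0)=q-t$.
Lemma~\ref{lem: unavoidable} gives $M(H_0)\geq2^{q-t}$, and we conclude by \eqref{eqn: pendant zero}.
Otherwise $\tau(H_0)=q-t+1$.
Lemma~\ref{lem: leaf} then gives $M(H_1)\geq2^{q-t+1}\geq2^{q-t}+\mu$, and we conclude by \eqref{eqn: pendant one}.
\end{proof}

Theorem~\ref{thm: general bound} is exact for $\alpha\leq2$.
To examine its tightness in general, let $M_{\min}(p,\alpha)$ be the least number of MECs on a connected graph with $p$ nodes and independence number $\alpha$.
We also set
$$
\sigma(\alpha,q):=\sum_{i=1}^\alpha2^{-t_i},
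$$
where $(t_1,\ldots,t_\alpha)$ is balanced with sum $q$.
By convexity, no other integer vector with sum $q$ gives a smaller value.

\begin{corollary}
\label{cor: asymptotics}
Let $1\leq\alpha\leq p/2$, and write $q=p-\alpha$ and $\sigma=\sigma(\alpha,q)$. Then
$$
2^q\left(1-e^{-\sigma}\right)\leq N(\alpha,q)\leq M_{\min}(p,\alpha)\leq M(R_{p,\alpha})\leq2^q\left(e^{\sigma}-1\right).
$$
In particular, $M_{\min}(p,\alpha)=(1+O(1/\log p))\,2^q\sigma$ as $p\to\infty$, uniformly for $\alpha\leq p/\log_2p$.
\end{corollary}

\begin{proof}
The inequalities follow from Theorems~\ref{thm: stars of cliques} and~\ref{thm: general bound}, since $\prod_i(1\pm2^{-t_i})\leq e^{\pm\sigma}$.
If $\alpha\leq p/\log_2p$, then $t_i\geq\log_2p-2$ for all $i$, and so $\sigma\leq4/\log_2p$.
\end{proof}

\section{Beyond Trees: The Range of the Fibonacci Bound}
\label{sec: beyond trees}

We can now say when \eqref{eqn: fibonacci bound} extends from trees to connected graphs.
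Theorem~\ref{thm: general bound} alone does not decide this, because it is weaker than \eqref{eqn: fibonacci bound} when $p$ is large and $\alpha$ is near $p/2$.
We therefore use it only for $\alpha=3$ and $\alpha=4$, and pass to larger $\alpha$ by induction.

\begin{theorem}
\label{thm: fibonacci}
There is a connected graph $G$ on $p$ nodes with independence number $\alpha$ and $M(G)<F_{p-1}$ if and only if
\begin{enumerate}[(1)]
\item $\alpha=1$ and $p\geq3$, or
\item $\alpha=2$ and $p\geq6$, or
\item $\alpha=3$, and $p=27$ or $p\geq30$.
\end{enumerate}
For all other pairs $(p,\alpha)$, the only connected graphs with $M(G)=F_{p-1}$ are paths and $R_{5,2}$.
In particular, a connected graph with four pairwise nonadjacent nodes has at least $F_{p-1}$ MECs, with equality only if it is a path.
\end{theorem}

\begin{proof}
For the pairs in (1)--(3), complete graphs and Corollary~\ref{cor: counterexamples} provide examples.
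For all other pairs we must prove the following statement about a connected graph $G$:
\begin{equation}
\label{eqn: strict}
M(G)>F_{p-1},\quad\mbox{or $G$ is a path or $R_{5,2}$.}
\end{equation}
Note that \eqref{eqn: strict} implies $M(G)\geq F_{p-1}$.

First let $\alpha=3$ and $9\leq p\leq29$, with $p\neq27$.
Then \eqref{eqn: strict} follows from Theorem~\ref{thm: general bound} and Table~\ref{table: three}.

\begin{table}[t]
\centering
\begin{tabular}{r|r|r||r|r|r||r|r|r}
$p$&$N$&$F_{p-1}$&$p$&$N$&$F_{p-1}$&$p$&$N$&$F_{p-1}$\\\hline
9&37&34&10&65&55&11&109&89\\
12&169&144&13&289&233&14&473&377\\
15&721&610&16&1217&987&17&1969&1597\\
18&2977&2584&19&4993&4181&20&8033&6765\\
21&12097&10946&22&20225&17711&23&32449&28657\\
24&48769&46368&25&81409&75025&26&130433&121393\\
27&195841&196418&28&326657&317811&29&523009&514229\\
\end{tabular}
\vspace{0.2cm}
\caption{The bound $N=N(3,p-3)$. For $p=3k$, $3k+1$, $3k+2$ and $y=2^{k-1}$, it equals $3y^2-3y+1$, $5y^2-4y+1$, $8y^2-5y+1$, respectively.}
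\label{table: three}
\end{table}

Next let $\alpha=4$ and $p\geq12$.
For $p=12,13,14,15$ the values of $N(4,p-4)$ are $175$, $323$, $583$, $1019$, and those of $F_{p-1}$ are $144$, $233$, $377$, $610$.
With $y_i=2^{t_i}$ for the balanced vector, we have the telescoping sum
$$
N(4,q)=\sum_{i=1}^4\ \prod_{j<i}y_j\prod_{j>i}(y_j-1).
$$
Increasing $q$ by four doubles each $y_j$, so $N(4,q+4)\geq8N(4,q)$.
On the other hand, $F_{m+4}=5F_m+3F_{m-1}\leq8F_m$.
Thus Theorem~\ref{thm: general bound} again gives \eqref{eqn: strict}.

We now show by induction on $p$ that \eqref{eqn: strict} holds whenever $\alpha\geq4$ or $p<3\alpha$, which covers all remaining pairs.
By the previous paragraph we may assume that $\alpha\geq5$ or $p<3\alpha$.
If $G$ is complete, then $p\leq2$ and $G$ is a path.
If $G$ has a leaf, then Lemma~\ref{lem: leaf} applies.
Otherwise $p\geq4$, and we use Lemma~\ref{lem: trichotomy}.

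In case (a), the inductive hypothesis applies to $G-v$, so $M(G)\geq2F_{p-2}>F_{p-1}$.
Case (b) is Corollary~\ref{cor: two pendant sets}.
In case (c), we have $t\geq2$ and $n\geq2$ because $G$ has no leaf.
The graph $G-Q$ has at most $p-3$ nodes and independence number $\alpha-1$, so the inductive hypothesis applies to it.
By \eqref{eqn: pendant one}, Lemma~\ref{lem: leaf} for $H_1$, and \eqref{eqn: fibonacci step},
$$
M(G)\geq F_{n+1}+(2^t-2)\,d\,F_{n-1}\geq F_n+(2^t-1)F_{n-1}\geq F_{p-1}.
$$
Equality would require $d=1$ and $n=t=2$, that is, $G=R_{5,2}$.
This proves \eqref{eqn: strict}.
\end{proof}

\section{Extremal Graphs for a Fixed Independence Number}
\label{sec: extremal}

We end by determining $M_{\min}(p,\alpha)$ exactly when $p$ is large.
In this section $\alpha$ is fixed, $q=p-\alpha$ tends to infinity, and implied constants may depend on $\alpha$.
By Corollary~\ref{cor: asymptotics},
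\begin{equation}
\label{eqn: N asymptotics}
N(\alpha,q)=(1+o(1))\,2^q\sigma(\alpha,q)=\Theta\big(2^{q-q/\alpha}\big).
\end{equation}
A \emph{tree of $\alpha$ cliques} is a connected graph obtained from $\alpha$ disjoint cliques by adding $\alpha-1$ edges, which we call its \emph{links}.
We first show that asymptotically extremal graphs have this form, and then compare lower order terms.

\begin{lemma}
\label{lem: stability}
Consider a sequence of connected graphs $G$ with independence number $\alpha$ for which $q\to\infty$ and $M(G)\leq(1+o(1))N(\alpha,q)$.
Then all but finitely many of them are trees of $\alpha$ cliques in which each clique has $q/\alpha+O(1)$ nodes.
\end{lemma}

\begin{proof}
We use induction on $\alpha$, the case $\alpha=1$ being trivial.
Let $\alpha\geq2$.
Passing from $q-1$ to $q$ halves a largest term of $\sigma(\alpha,q-1)$, so by \eqref{eqn: N asymptotics},
$$
N(\alpha,q)\leq\left(2-1/\alpha+o(1)\right)N(\alpha,q-1).
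$$
Case (a) of Lemma~\ref{lem: trichotomy} gives $M(G)\geq2N(\alpha,q-1)$, and case (b) gives $M(G)\geq2^q$.
Both are impossible for large $q$, so case (c) holds.
Since $\tau(H_0)\geq q-t$, Lemma~\ref{lem: leaf} and \eqref{eqn: pendant one} yield
\begin{equation}
\label{eqn: stability}
2^{q-t}+(2^t-2)\,d\,M(G-Q)\leq(1+o(1))N(\alpha,q).
\end{equation}
The first term shows that $t\geq q/\alpha-O(1)$, and in particular $t\to\infty$.
Let $\mu:=N(\alpha-1,q-t)$, so that $M(G-Q)\geq\mu$ by Theorem~\ref{thm: general bound}.
By \eqref{eqn: N asymptotics}, $2^t\mu$ has order $2^{q-(q-t)/(\alpha-1)}$.
The second term of \eqref{eqn: stability} therefore shows that $t\leq q/\alpha+O(1)$.
Hence $t=q/\alpha+O(1)$ and $2^t\mu=\Theta(N(\alpha,q))$.

Comparing \eqref{eqn: stability} with \eqref{eqn: N recursion} now gives $d\,M(G-Q)\leq(1+o(1))\mu$.
So $d=1$ for large $q$, and the inductive hypothesis applies to the graphs $G-Q$.
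They are eventually trees of $\alpha-1$ cliques of size $q/\alpha+O(1)$, and $G$ is obtained by attaching the clique $Q$ with a single edge.
\end{proof}

\begin{theorem}
\label{thm: extremal}
For every $\alpha\geq1$ there is a $p_0$ such that for $p\geq p_0$ the graph $R_{p,\alpha}$ has strictly fewer MECs than every other connected graph with $p$ nodes and independence number $\alpha$.
For such $p$, the value of $M_{\min}(p,\alpha)$ is thus given by Theorem~\ref{thm: stars of cliques}.
\end{theorem}

\begin{proof}
The case $\alpha=1$ is trivial, and the case $\alpha=2$ follows from Theorem~\ref{thm: barbell}.
Let $\alpha\geq3$, choose any minimizer $G$ for each $p$, and put $w:=2^{q/\alpha}$.
By Corollary~\ref{cor: asymptotics},
\begin{equation}
\label{eqn: target}
M(G)\leq2^q\sigma(\alpha,q)+O(w^{\alpha-2}).
\end{equation}
By Lemma~\ref{lem: stability}, for large $p$ the graph $G$ is a tree of cliques $Q_1,\ldots,Q_\alpha$ with $|Q_i|=t_i+1$ and $t_i=q/\alpha+O(1)$.
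We determine its structure in three steps.

\smallskip
\noindent\emph{Step 1: the vector $(t_1,\ldots,t_\alpha)$ is balanced.}
Fix $i$ and direct all links away from $Q_i$.
Each other clique $Q_j$ is entered by exactly one link, and we give the head of this link any nonempty set of parents in $Q_j$.
This produces $\prod_{j\neq i}(2^{t_j}-1)$ distinct MECs.
In each of them every link lies in an immorality, so the class determines the directions of the links.
Different values of $i$ therefore give different classes, and in total we obtain
$$
\sum_{i=1}^\alpha\prod_{j\neq i}\left(2^{t_j}-1\right)=2^q\sum_{i=1}^\alpha2^{-t_i}-O(w^{\alpha-2})
$$
classes.
If $t_i\geq t_j+2$, then moving a unit from $t_i$ to $t_j$ lowers $\sum_k2^{-t_k}$ by at least $2^{-t_j-2}$.
This would give $M(G)\geq2^q\sigma(\alpha,q)+\Omega(w^{\alpha-1})$, contradicting \eqref{eqn: target}.

\smallskip
\noindent\emph{Step 2: in each clique, all links end at the same node.}
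Suppose that two links join distinct nodes $x,x'\in Q_j$ to the cliques $Q_i$ and $Q_{i'}$.
Direct these two links into $Q_j$, and direct all other links away from $Q_i\cup Q_j\cup Q_{i'}$.
Treat the other $\alpha-3$ cliques as in Step 1.
In $Q_j$, put $x$ before $x'$, and place each remaining node before, between or after these two, with at least one node before $x$.
The immoralities at $x$ and $x'$ distinguish these $3^{t_j-1}-2^{t_j-1}$ placements.
Every link again lies in an immorality, so none of these classes was counted in Step 1.
We have found $\Omega(3^{q/\alpha}w^{\alpha-3})$ further classes.
Since $3^{q/\alpha}/w\to\infty$, this contradicts \eqref{eqn: target}.

\smallskip
\noindent\emph{Step 3: the links form a star centered in a smallest clique.}
By Step 2, the links form a tree $T$ on nodes $c_1,\ldots,c_\alpha$, and $W_i:=Q_i\setminus\{c_i\}$ is a pendant set at $c_i$.
Sort the MECs on $G$ by the set $U$ of indices $i$ for which no immorality has a tail in $W_i$.
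As in the proof of Lemma~\ref{lem: pendant}, such a class is specified by its immoralities in $T$ and, for each $i\notin U$, by the nonempty sets of parents of $c_i$ in $T$ and in $W_i$.
Therefore
$$
M(G)=\sum_{U\subseteq\{1,\ldots,\alpha\}}\kappa_U\prod_{i\notin U}\left(2^{t_i}-1\right).
$$
Here $\kappa_U$ counts the orientations of $T$ whose sources all have indices in $U$, where two orientations are identified if they have the same immoralities and the same parent set at every $c_i$ with $i\notin U$.
These coefficients depend only on $T$.

We have $\kappa_\emptyset=0$ and $\kappa_{\{i\}}=1$.
Let $c_i$ and $c_j$ be at distance $\ell\geq1$ in $T$.
An orientation has no sources other than these two exactly when the edges off the path between them point away from that path, and no inner node of the path has both of its path edges pointing outwards.
There are $\ell+1$ such orientations.
If $\ell=1$, the two orientations are identified, so $\kappa_{\{i,j\}}=1$.
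If $\ell\geq2$, the parent sets of the inner nodes distinguish them, so $\kappa_{\{i,j\}}=\ell+1$.

Let $s:=\max_it_i$ and $\lambda_i:=2^{s-t_i}\in\{1,2\}$. Then
$$
M(G)=\sum_{i=1}^\alpha\prod_{j\neq i}\left(2^{t_j}-1\right)+2^{q-2s}E(T)+O(w^{\alpha-3}),
\qquad E(T):=\sum_{i<j}\kappa_{\{i,j\}}\lambda_i\lambda_j.
$$
The first term does not depend on $T$, and $2^{q-2s}=\Theta(w^{\alpha-2})$.
Replacing $T$ by another tree on $c_1,\ldots,c_\alpha$ preserves the independence number of $G$.
So for large $p$ the tree $T$ minimizes the integer $E(T)$.
Write $\Lambda:=\sum_i\lambda_i$ and $\lambda:=\max_i\lambda_i$. Then
$$
E(T)\geq3\sum_{i<j}\lambda_i\lambda_j-2\sum_{\{c_i,c_j\}\in T}\lambda_i\lambda_j\geq3\sum_{i<j}\lambda_i\lambda_j-2\lambda(\Lambda-\lambda).
$$
The first inequality is an equality exactly when $T$ is a star.
The second follows by rooting $T$ at a node of weight $\lambda$ and bounding the weight of each parent by $\lambda$.
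For the star with center $c_k$, the sum over edges is $\lambda_k(\Lambda-\lambda_k)$, so equality holds if $\lambda_k=\lambda$.
If instead $\lambda_k=1$ and $\lambda=2$, then $\Lambda\geq4$ and $\Lambda-1<2(\Lambda-2)$, so the inequality is strict.
Thus $T$ is a star whose center lies in a smallest clique, and $G=R_{p,\alpha}$.
\end{proof}

\begin{remark}
Some lower bound on $p$ is needed in Theorem~\ref{thm: extremal}.
For instance, $R_{6,3}$ has $10$ MECs, while the path $I_6$ has the same independence number and only $8$.
We have not determined the least admissible $p_0$ for $\alpha\geq3$.
\end{remark}

\end{document}
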